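# A two-thirds law for the integrality gap of the air traffic cell transmission model with hard sector capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun and Bayen posed air traffic flow management as an integer program over their Large-Capacity Cell Transmission Model. Wei, Cao and Sun later argued that its linear relaxation is exact. It is not, and this paper determines how much it can lose when no sector may be overloaded. We consider $n$ flights that can be held on the ground, a horizon of $T$ steps, and time-invariant sector capacities of at least $c$. Each path crosses a sector at most once, and all sector traversal times are within a factor $\rho$. A polynomial-time algorithm finds a feasible integer solution whose total travel time exceeds the relaxation by $O(c^{-2/3}\log(2\rho)\,nT)$, with a constant independent of the network, the traffic and the horizon. Conversely, for every sufficiently large $c$ and already for $\rho=1$, the gap can be $\Omega(c^{-2/3}nT)$, and approximating the optimum within an error of this order is NP-hard. For bounded $\rho$, the worst-case integrality gap and the approximability threshold are therefore both $\Theta(c^{-2/3}T)$ per flight.

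*Keywords:* Air traffic flow management; Cell transmission model; Integrality gap; Discrepancy; Hardness of approximation

## 1. Introduction

Controlled airspace is divided into *sectors*, each of which can safely contain a limited number of aircraft. *Traffic Flow Management* (TFM) delays flights, on the ground or en route, to keep within these limits. A usable plan must move whole aircraft and must respect every capacity.

Integer programming has been a standard approach to TFM since Odoni (1987). Bertsimas and Stock Patterson (1998) proved that their model with en route capacities is NP-hard when the capacities equal one, yet observed that its relaxation is almost always integral in practice. Bertsimas et al. (2011) extended that model to rerouting. Sun and Bayen (2008) aggregated flights by path in the *Large-Capacity Cell Transmission Model*, or CTM(L). Sun et al. (2011) solved its *linear program* (LP) relaxation at national scale by dual decomposition. Both studies met fractional optima. Wei et al. (2013) sought to remove this difficulty by showing that the constraint matrix is totally unimodular. Their proof is invalid, as Section 3.2 explains, so their question remains: how close to the LP value can an implementable plan be?

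General rounding methods answer it only when the smallest capacity $c$ grows with the instance. Measure the loss per flight as a fraction of the horizon $T$. With $S$ sectors, randomized rounding (Raghavan and Thompson, 1987) loses about $\sqrt{\log(ST)/c}$, and local lemma methods (Srinivasan, 2006) replace $ST$ by $T$. The recent proof of the Komlós conjecture by Guo et al. (2026a,b), applied directly, loses $O(\sqrt T/c)$. For fixed $c$, all of these bounds become empty as the routes lengthen.

Bounds free of the instance size are known in packet routing. Leighton et al. (1994) obtained schedules within a constant factor of optimal using queues of constant size. Peis and Wiese (2011) improved the factor for larger bandwidths, and Rothvoss (2012) gave a proof by conditional expectations. These results compare with congestion plus dilation rather than with the LP, and they give up a constant factor.

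In this paper we show that the right order of the loss is $c^{-2/3}$. We assume that ground holding is available, that capacities are constant in time, that no path re-enters a sector, and that traversal times have bounded ratio. A polynomial-time algorithm then attains this order on every network and every horizon, with no overload. For large $c$, no rounding of the LP can improve the order, and neither can any polynomial-time algorithm unless P = NP. To our knowledge, no bound that depends on $c$ alone and tends to zero was previously known for this model.

The exponent comes from a balance. If aircraft are slowed by a fraction $\varepsilon$, each can readjust its timing every $1/\varepsilon$ sectors. Rounding then needs only about $\varepsilon^{-1/2}$ spare places per sector, however long the routes are. Freeing these places costs a fraction $\varepsilon^{-1/2}/c$, which equals $\varepsilon$ at $\varepsilon=c^{-2/3}$.

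Several ideas are borrowed. Fixing random delays from coarse scales to fine ones follows Leighton et al. (1994) and Rothvoss (2012). Amplifying the hardness of set splitting to a square-root discrepancy follows Charikar et al. (2011). Counting schedules against randomly chosen routes also appears in Rothvoss (2012). The new parts are a random change of time that preserves the loads of an arbitrary LP solution, a derandomization of it that loses no factor of $\log T$, and a construction that turns discrepancy into unweighted travel time.

Section 2 describes the model, and Section 3 states the results. Section 4 gives the rounding algorithm. Section 5 builds the hard instances, using a lemma proved in Appendix A. Section 6 concludes.

## 2. CTM(L) and its assumptions

### 2.1. The network

A *path* is a sequence of cells $0,\dots,N-1$, each taking one time step to cross and each lying in one sector. We assume the following throughout.

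* **(A1)** Cell $0$ of each path is an airport cell with no binding capacity, and no flight is airborne at time $0$.
* **(A2)** Every en route sector $s$ has an integer capacity $v_s\ge c\ge1$ that does not vary with time.
* **(A3)** The cells of a path that lie in one sector are consecutive. This is the convex sector case of Wei et al. (2013).

The number of cells that a path has in an en route sector it crosses is its *traversal time* there. All traversal times lie in an interval $[a,\rho a]$, and we put $\Lambda=\log_2(2\rho)$.

### 2.2. Dynamics

On a given path, let $x_k(t)$ count the aircraft in cell $k$ at time $t$, let $u_k(t)$ count those held there, and let the integer $f(t)$ count new flights. All variables vanish at $t=-1$. For $0\le t<T$,

$$
\begin{aligned}
x_0(t)&=f(t)+u_0(t-1),\\
x_k(t)&=x_{k-1}(t-1)-u_{k-1}(t-1)+u_k(t-1)\qquad(k\ge1),\\
0&\le u_k(t)\le x_k(t).
\end{aligned}\tag{1}
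$$

The total number of flights on all paths is $n$.

## 3. Problem formulation and the two-thirds law

### 3.1. Integer programming formulation

The problem is to minimize the total travel time, which is the sum of all $x_k(t)$. The constraints are (1) on every path and, for every $s$ and $t<T$, a limit of $v_s$ on the aircraft in the cells of sector $s$. This is program (27) of Wei et al. (2013). Its integer and linear optima are denoted $z_{IP}$ and $z_{LP}$.

We work with an equivalent description. A flight that enters its airport cell at time $r-1$ has *release time* $r$. Suppose its path crosses sectors $s_1,\dots,s_k$ with traversal times $\ell_1,\dots,\ell_k$. A *trajectory* is a list of integer *crossing times* with

$$\tau_0\ge r,\qquad \tau_i-\tau_{i-1}\ge\ell_i .$$

Its $i$th *visit* occupies $s_i$ during $[\tau_{i-1},\tau_i)$, and its cost is $\min(\tau_k,T)-r+1$.

A *schedule* gives each flight a trajectory. A *fractional schedule* gives each flight a finite probability distribution on trajectories. The *load* of $s$ at time $t$ is the expected number of flights occupying $s$ then.

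In (1), $u$ and $x-u$ form a flow in an acyclic time-expanded network. By path decomposition, integer and LP solutions correspond to schedules and fractional schedules of the same cost with loads at most $v_s$ for $t<T$. Replacing each traversal time $\ell$ by $\min(\ell,T)$ changes nothing before time $T$, so we assume $\ell\le T$.

### 3.2. Integrality gap and approximability

All constants in $O(\cdot)$ are absolute. Running times count arithmetic operations and are polynomial in $n$, $T$ and the size of the network.

**Theorem 1.** *Under (A1)–(A3), a feasible integer solution of cost at most*

$$z_{LP}+O(\Lambda\,c^{-2/3})\,nT$$

*can be computed deterministically in polynomial time.*

**Theorem 2.** *There are constants $c_0$ and $\kappa_0>0$ with the following property. Fix integers $c\ge c_0$ and $a\ge1$. Consider the instances satisfying (A1)–(A3) in which all en route capacities equal $c$ and all traversal times equal $a$.*

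1. *Some of these instances have $z_{IP}\ge z_{LP}+\kappa_0c^{-2/3}nT$.*
2. *It is NP-hard to approximate $z_{IP}$ on these instances within an additive error of $\kappa_0c^{-2/3}nT$.*

Part 1 shows that the constraint matrix is not totally unimodular, contrary to Theorem 2 of Wei et al. (2013). The error lies in their Lemma 1, which asserts that adding one row to another preserves total unimodularity of a matrix of full row rank. Adding the first row of the $2\times2$ identity matrix to the second, twice, produces an entry $2$.

### 3.3. Reduction to a rounding theorem

Theorem 1 follows from a trade-off between delay and load. In this statement the trajectories of one flight may follow different paths, or be empty, and may carry arbitrary costs.

**Theorem 3.** *Suppose that no trajectory of a fractional schedule visits a sector twice, that all traversal times lie in $[a,\rho a]$, and that all crossing times lie in $[0,T]$. Let the load of each sector $s$ be at most $L_s$ at all times, and let $0<\varepsilon\le1/(2\Lambda)$. Then one can select a trajectory from the support of each flight, with total cost at most the expected cost, and postpone each crossing time by $O(\Lambda\varepsilon T)$, so that the result is a schedule with loads at most*

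$$(1+O(\varepsilon))L_s+O(\Lambda\varepsilon^{-1/2}).$$

*The running time is polynomial in the input size, $T$ and $1/\varepsilon$.*

**Proof of Theorem 1.** Put $\varepsilon=1/\lceil c^{2/3}\rceil$ and $\delta=C\Lambda\varepsilon$ for a large constant $C$. If $\delta>1/2$, keep all flights on the ground, at cost at most $nT\le2\delta nT$.

Otherwise take an optimal fractional schedule. Delete the visits that begin at time $T$ or later, and make every visit that covers time $T-1$ end at time $2T$. Keep the original costs. The loads are now at most $v_s$ at all times.

Next, with probability $\delta$, postpone each whole trajectory by $2T$ and add $2T$ to its cost. The loads fall to at most $(1-\delta)v_s$, and the expected cost rises by $2\delta nT$.

Apply Theorem 3 with horizon $4T$. Since $\varepsilon^{-1/2}=O(\varepsilon v_s)$, the resulting loads are at most $(1-\delta+O(\Lambda\varepsilon))v_s$, which is at most $v_s$ when $C$ is large. No crossing time has decreased, so the deleted visits can be restored after time $T$. The postponements cost $O(\Lambda\varepsilon T)$ per flight. □

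The bound does not rely on abandoning flights at the horizon. If the LP solution lands every flight before time $T$, then no visit is deleted. The rounded schedule then respects the capacities at all times, and the same bound holds for the untruncated travel times.

## 4. The rounding algorithm

This section proves Theorem 3. We first build a random schedule with nearly the given expected loads, and then fix its random choices in stages.

### 4.1. Three lemmas

**Lemma 1.** *Let $\psi:\mathbb Z\to\mathbb Z$ be a random nondecreasing map that is unbounded in both directions. Replace every crossing time $\tau$ by a random time distributed as $\psi(\tau)$, in any way that preserves the order within each trajectory. If the loads of $s$ were at most $L_s$, then so are the new expected loads.*

**Proof.** The indicator of a visit $[\tau,\tau')$ at time $t$ is $\mathbf 1[\tau\le t]-\mathbf 1[\tau'\le t]$. Expected loads therefore depend only on the marginal distributions of the crossing times, and we may use one common $\psi$ for all of them. The new load at $t$ is then the old load at $\max\{\tau:\psi(\tau)\le t\}$. □

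We use the Komlós bound of Guo et al. (2026a), which also has an elementary proof by Karingula and Lovett (2026). Its algorithmic form is Theorem 1.1 of Guo et al. (2026b): *given vectors of Euclidean norm at most one, signs for which the signed sum has maximum norm at most $8272$ can be found deterministically with polynomially many arithmetic operations.* The next lemma follows from it by the digit-by-digit method of Lovász et al. (1986).

**Lemma 2.** *Suppose that each of finitely many variables has a finite distribution on options. Each option has a cost and a vector of Euclidean norm at most $R$. In polynomial time one can choose an option for each variable so that the total cost is at most its expectation and the sum of the vectors is within $O(R)$ of its expectation in maximum norm.*

**Proof.** Choose the least $p$ for which $2^p$ is at least the total number of options. Round all probabilities down to multiples of $2^{-p}$, and give the remainder to a cheapest option of each variable. This moves the expected sum by at most $2R$ and does not raise the cost.

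For $i=p,\dots,1$, pair up, within each variable, the options whose probabilities are odd multiples of $2^{-i}$. Apply the Komlós algorithm to the differences of the paired vectors, and move mass $2^{-i}$ within each pair as its sign indicates. If this would raise the cost, reverse all signs. Step $i$ moves the expected sum by $O(2^{-i}R)$, and at the end all probabilities are $0$ or $1$. □

Applying Lemma 2 with one coordinate per time step would cost $\varepsilon^{-1/2}$ at each of about $\log T$ stages. A change of coordinates avoids this. Let $w$ be a power of two and let $f:\mathbb Z\to\mathbb R$ have finite support. The vector $\Phi_wf$ has two kinds of coordinates:

* the mean of $f$ on each dyadic interval of length $w$;
* for $1\le j\le\log_2w$ and each dyadic interval $I$ of length $2^{-j}w$, the mean of $f$ on $I$ minus its mean on the parent of $I$, multiplied by $2^{\lfloor j/4\rfloor}$.

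Telescoping gives

$$\|f\|_\infty\le8\,\|\Phi_wf\|_\infty. \tag{2}$$

Write $\|f\|_{(w)}=\|\Phi_wf\|_2$. For functions of sector and time, $\Phi_w$ acts on each sector separately, so squared norms add over sectors.

**Lemma 3.** *Let $I$ consist of $h$ consecutive integers, let $U$ be uniform on $\{0,\dots,w-1\}$, and let $f(t)=\Pr[t\in I+U]$. Then*

$$\|f\|_{(w)}^2=O\big(\min\{h/w,\ (h/w)^{3/2}\}\big).$$

**Proof.** Put $\mu=\min(1,h/w)$. The function $f$ is unimodal, takes values in $[0,\mu]$, has sum $h$, and changes by at most $1/w$ per step. The coordinates of the first kind contribute at most $\mu h/w$.

At level $j$, each difference of means is bounded by the oscillation of $f$ on the parent interval. The absolute differences are thus at most $\min(\mu,2^{1-j})$ each, and they sum to at most $4\mu$. The coordinates of the second kind contribute at most

$$\sum_{j\ge1}2^{j/2}\cdot4\mu\min(\mu,2^{1-j})=O(\mu^{3/2}).\qquad\square$$

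### 4.2. Construction of the random schedule

#### 4.2.1. Choice of the time unit

We may assume $a\le3/\varepsilon$. Indeed, if $a>3/\varepsilon$, put $\nu=\lfloor\varepsilon a\rfloor$. Replace each crossing time $\tau$ by $\lceil(1+\varepsilon)\tau/\nu\rceil$ and each traversal time $\ell$ by $\lceil\ell/\nu\rceil$. Trajectories remain valid because $(1+\varepsilon)\ell/\nu\ge\ell/\nu+1$, and Lemma 1 preserves the load bounds.

The new $a$ is at most $3/\varepsilon$, the new horizon is $O(T/\nu)$, and $\rho$ has at most doubled. Multiplying all times of a rounded schedule by $\nu$ returns to the original instance with the same maximum loads. The change of unit adds at most $\varepsilon T+\nu\le2\varepsilon T$ to each postponement.

#### 4.2.2. Merging the airborne holds

Let $W$ be the largest power of two not exceeding $\max(1,\varepsilon T)$. The *scales* are $w=1,2,4,\dots,W$. Put

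$$H=1+\sum_w2(w-1),$$

so that $W\le H\le4W$ and $H-1\le4\varepsilon T$.

Along a trajectory, the numbers $\tau_i-(\ell_1+\dots+\ell_i)$ are nondecreasing. Choose a uniform residue modulo $H$, and round each of these numbers up to that residue class. Every crossing time increases by an amount uniform on $\{0,\dots,H-1\}$, so Lemma 1 preserves the load bounds. From now on, crossing times refer to these modified trajectories. They lie in $[0,3T]$.

Each visit is now either *direct*, lasting exactly its traversal time $\ell$, or *long*, lasting at least $\ell+H$. Cutting the list of crossing times at the long visits divides it into *legs*.

#### 4.2.3. Random clocks

Define

$$\eta_w=\min\{1,\ w/a,\ \rho a/w\}^{1/4},\qquad\text{so that}\quad\sum_w\eta_w\le\sum_w\eta_w^{1/2}=O(\Lambda). \tag{3}$$

Let $P_w$ be the least power of two that is at least $w/(\varepsilon\eta_w)$. Put $\alpha=\sum_w2w/P_w$, which is $O(\Lambda\varepsilon)$ and hence $O(1)$. Let $\varphi(y)=\max\{0,\min\{1,2-|y|\}\}$. A *clock* is the random map

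$$\psi(\tau)=\lfloor(1+\alpha)\tau+Z(\tau)\rfloor,\qquad Z(\tau)=\sum_w\sum_{q\in\mathbb Z}\xi_{w,q}\,\varphi(\tau/P_w-2q), \tag{4}$$

where the $\xi_{w,q}$ are independent and uniform on $\{0,\dots,w-1\}$.

At most two terms per scale are nonzero at any point. Hence $0\le Z\le H-1$, and $Z$ is $\alpha$-Lipschitz. For integers $\tau<\tau'$ it follows that

$$\tau'-\tau\le\psi(\tau')-\psi(\tau)\le O(\tau'-\tau). \tag{5}$$

We also need the following *plateau property*. On the interval $[(2q-1)P_w,(2q+1)P_w]$, the value $\psi(\tau)$ equals $\xi_{w,q}$ plus a function of $\tau$ and the other variables. For each $w$, these intervals cover the line.

Give every leg an independent clock, and apply it to the crossing times of that leg. The result is always a trajectory. Direct visits do not shrink, by (5). A long visit, whose ends use different clocks, shrinks by at most $H-1$. Each crossing time is postponed by an amount between $0$ and $3\alpha T+H-1=O(\Lambda\varepsilon T)$. By Lemma 1, the expected loads are still at most $L_s$.

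#### 4.2.4. Reservations for long visits

Call a scale *fine* if $w\le\varepsilon W$ and *coarse* otherwise. There are $O(\log(1/\varepsilon))$ coarse scales. Put

$$F=\sum_{w\text{ fine}}2(w-1)\le4\varepsilon W .$$

For each clock $\psi$, obtain $\tilde\psi$ by replacing its fine variables with independent copies. These copies will never be fixed. Then $\tilde\psi$ has the distribution of $\psi$, and $|\tilde\psi-\psi|\le F$ always.

A direct visit *reserves* the interval that it occupies. A long visit $[\tau,\tau')$ between clocks $\psi$ and $\psi'$ reserves

$$[\tilde\psi(\tau)-F,\ \tilde\psi'(\tau')+F).$$

Let $X(s,t)$ count the reservations of $s$ that contain $t$. It is never less than the actual load. We claim that

$$\mathbb E\,X(s,t)\le(1+O(\varepsilon))L_s. \tag{6}$$

Without the margins of length $F$, the expectation would be at most $L_s$. By the plateau property at scale $W$, a given margin contains $t$ with probability at most $F/W\le4\varepsilon$. This probability is zero unless the corresponding crossing time lies in an interval of length $O(H)$ determined by $t$.

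The long visits to $s$ that begin within $H$ given consecutive steps all cover the last of those steps, so their expected number is at most $L_s$. The same bound holds for those that end within such a window, since they all cover the step before it. This proves (6).

### 4.3. Fixing the random choices

**Algorithm 1.** Rounding a fractional schedule

```
1: Build the random schedule and its reservations X
2: Fix a trajectory and a residue for every flight by Lemma 2,
   using the coordinates Φ_W
3: for w = W/2, W/4, ..., 1 do      (skip if W = 1)
4:    for each of the two parities do
5:       Fix the variables ξ_{2w,q} of all legs with q of this parity
         by Lemma 2, using the coordinates Φ_w
6:    end for
7: end for
8: Apply the clocks to the chosen trajectories
```

We track the conditional expectation of $X$. Two estimates hold as long as no variable of scale $w$ has been fixed.

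**(E1)** *The expected reservation of a direct visit with $\ell\le w$ has squared $(w)$-norm $O((\ell/w)^{3/2})$.*

To see this, split the visit into at most two pieces, each within one plateau of scale $w$. Condition on all variables except the one belonging to that plateau. By (5), the image of the piece is a fixed interval of length $O(\ell)$, shifted uniformly. Lemma 3 and convexity of the norm give the estimate.

**(E2)** *Take two endpoints of reservations, or one endpoint under two conditionings. If all their possible values lie within distance $h$ of each other, then the difference of their distribution functions has squared $(w)$-norm $O(h/w)$.*

By the plateau property, each distribution function is a mixture of functions $t\mapsto\Pr[y+U\le t]$, where $y$ is a possible value of the endpoint. The difference is therefore a mixture of functions from Lemma 3, with signs, for intervals of length at most $h$.

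*Line 2.* An option consists of a trajectory and a residue, and it has the cost of the trajectory. Its vector is $\Phi_W$ applied to the flight's expected reservations given that option.

A visit of duration $h$ contributes $O(h/W)$ to the squared norm. For $h\le W$ the visit is direct, and (E1) applies. For $h>W$, apply (E2) to its two endpoints. The visits lie in different sectors and last at most $3T$ in total, so the squared norm is $O(T/W)=O(1/\varepsilon)$. By Lemma 2 and (2), line 2 meets the cost requirement and changes each $\mathbb E\,X(s,t)$ by $O(\varepsilon^{-1/2})$.

*Line 5.* Condition on all earlier choices. For a variable $\xi$ fixed in this line, put

$$f_{\xi,y}=\mathbb E[X\mid\xi=y]-\mathbb E\,X .$$

Trapezoids of equal scale and parity in (4) are never nonzero at the same point. Each endpoint therefore depends on at most one of the variables being fixed. Since $X$ is a signed sum of functions of single endpoints, fixing all these variables changes $\mathbb E\,X$ by exactly the sum of the corresponding $f_{\xi,y}$. Each $f_{\xi,y}$ has mean zero over $y$. We apply Lemma 2 to the vectors $\Phi_wf_{\xi,y}$, with zero costs.

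The trapezoid of $\xi$ is supported on an interval $J$ of length $4P_{2w}=O(w/(\varepsilon\eta_w))$. The variable affects only the direct visits of its leg that meet $J$ and, if $2w$ is coarse, at most two long visits. All scales above $2w$ are already fixed, so every affected endpoint varies within a range of length $O(w)$.

By (E2), an affected long visit contributes $O(1)$ to $\|f_{\xi,y}\|_{(w)}^2$. By (E1) and (E2), a direct visit contributes $O(\min\{1,\ell/w\}^{3/2})$. Moreover,

$$\min\{1,\ell/w\}^{3/2}=\frac{\ell}{w}\min\Big\{\sqrt{\ell/w},\ \frac w\ell\Big\}\le\frac\ell w\,\eta_w^2 .$$

The direct visits contained in $J$ thus contribute $O(\eta_w/\varepsilon)$ together. At most two others straddle an end of $J$. Hence

$$\|f_{\xi,y}\|_{(w)}=O\Big(\sqrt{\eta_w/\varepsilon}+\min\{1,\rho a/w\}^{3/4}+\mathbf 1[2w\text{ is coarse}]\Big). \tag{7}$$

By Lemma 2 and (2), the right side of (7) also bounds the change in each $\mathbb E\,X(s,t)$. Sum over $w$, using (3) and $a\le3/\varepsilon$. The total change is

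$$O\big(\Lambda\varepsilon^{-1/2}+\log(2\rho a)+\log(1/\varepsilon)\big)=O(\Lambda\varepsilon^{-1/2}).$$

Variables of scale $1$ are identically zero, so the schedule is fully determined at line 8. Its load is at most $X$ for every value of the unfixed copies, and hence at most the final conditional expectation. With (6), this gives the load bound.

Only polynomially many variables affect $[0,3T]$. Each $Z(\tau)$ is a sum of independent terms that are multiples of $1/\max_wP_w$, so its conditional distribution can be computed by convolution in polynomial time. These distributions determine all the vectors used above. This proves Theorem 3. □

## 5. The form of the hard instances

This section proves Theorem 2. A small population of test flights crosses heavy streams of traffic. Any imbalance among the test flights delays the streams, and a final bottleneck makes it expensive to correct the imbalance by holding.

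### 5.1. Set splitting and a sign pattern

An instance of *2-2 set splitting* is a list of sets of four $\pm1$ variables. An assignment *splits* a set if the four values sum to zero. We use the following bounded-occurrence form of a theorem of Guruswami (2004).

**Lemma 4** (Spielman and Zhang, 2022, Lemma 3.2). *There is a constant $\gamma>0$ for which the following is NP-hard. Given an instance in which each variable lies in at most three sets, distinguish the case where some assignment splits all sets from the case where every assignment fails on at least a fraction $\gamma$ of them.*

Call these the *satisfiable* and the *far* instances.

Let $m$ and $K$ be powers of two, and put $M=Km$. There are $M$ *rounds* $i=0,\dots,M-1$ and $2mM$ *copies* $g$. Each copy has a *wave* $p(g)\in\{0,\dots,2M-1\}$, with $m$ copies in each wave. Each copy owns four positive and four negative *tokens*.

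A *profile* gives every token $j$ integers $0\le e_j(0)\le\dots\le e_j(M-1)$. In round $i$, token $j$ of copy $g$ occupies *slot* $2p(g)+e_j(i)$. Let $z(i,g,t)$ be the number of positive tokens of $g$ in slot $t$ in round $i$, minus the number of negative ones. Given signs $\sigma(i,g)=\pm1$, put

$$Y(i,t)=\sum_g\sigma(i,g)z(i,g,t),\qquad\|Y\|=\sum_{i<M}\sum_{p<M}|Y(i,2p)| .$$

The profile is *admissible* if $\sum_je_j(M-1)\le32mM$. There are $mM^2$ pairs $(i,g)$ with $p(g)<M$. Such a pair is *unbalanced* if $z(i,g,2p(g))\ne0$.

**Lemma 5.** *For each $\beta\in(0,1)$ there are $\kappa>0$ and $K$ such that, for all sufficiently large $m$, some choice of signs has the following property. Every admissible profile with at least $\beta mM^2$ unbalanced pairs satisfies $\|Y\|\ge\kappa\sqrt m\,M^2$.*

The proof is in Appendix A. We take $\beta=\gamma/4$, so that $\kappa$ and $K$ are absolute constants. We let $m$ be the largest power of two not exceeding $c^{2/3}$. For fixed $c$, the sign pattern has constant size and can be built into the reduction.

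### 5.2. Construction of the network

Take a set splitting instance with $B$ sets and no unused variable. By taking disjoint duplicates, assume $B\ge c$. Each set meets at most eight others, so the sets can be given colors $\chi(b)\in\{0,\dots,8\}$ such that intersecting sets have different colors.

All capacities are $c$ and, for now, all traversal times are $1$. A *padding sector* is one used by a single path.

For each set $b$ and round $i$, create a sector $(b,i,+)$ in *layer* $18i+2\chi(b)$ and a sector $(b,i,-)$ in the next layer. The flights listed below cross one sector in each layer $0,\dots,18M-1$, using a padding sector wherever none is specified. A flight that enters layer $h$ at time $t+h+1$ does so in *slot* $t$, and release in slot $t$ means release time $t+1$. Slots never decrease along a trajectory.

* *Streams.* For each $b$, one path crosses all the sectors $(b,i,\pm)$. It has $c-2m$ flights released in each slot $0,\dots,4M-1$.
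* *Variable flights.* For each copy $g$ and each variable, one flight is released in slot $2p(g)$. It crosses $(b,i,\sigma(i,g))$ for every $i$ and every set $b$ containing the variable.
* *Reference flights.* For each $g$ and $b$, two flights are released in slot $2p(g)$ and two in slot $2p(g)+1$. They cross $(b,i,-\sigma(i,g))$ for every $i$.

Variable and reference flights are the *test flights*. Their number $n_0$ lies between $8mMB$ and $16mMB$.

After the layers, the test flights pass through padding sectors to a *ring* of $R=\lceil n_0/c\rceil\ge M$ sectors. The padding is chosen so that, without delay, reference flights enter the ring at time $23M$ and variable flights at time $23M-1$. Divide the test flights into $R$ groups of at most $c$. Group $q$ crosses ring sectors $q,q+1,\dots,q+M-1$ modulo $R$, and then lands.

Put $t_1=24M$ and $Q=\lceil\sqrt{2M}\rceil$. For each ring sector and each time $t_1,\dots,t_1+Q-1$, release $c$ *local flights* that cross only that sector. The horizon is $T=30M$.

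The streams contain $\Theta(cMB)$ flights. There are $O(n_0Q)=O(m^{3/2}MB)=O(cMB)$ others. Thus

$$c^{-2/3}nT=\Theta(\sqrt m\,M^2B). \tag{8}$$

The *delay* of a flight is its cost minus its cost without holding. We work with the total delay $D$, which differs from the objective by a constant. Undelayed flights land by time $25M$, so the first $5M$ steps of holding of any flight are counted in full.

### 5.3. Schedules with small delay

Give each variable flight two trajectories. The *late* one departs one step after release. The *early* one departs on time and holds for one step in the last padding sector before the ring. No other flight holds.

Suppose that an assignment splits all sets. Use the early trajectories for the value $+1$ and the late ones for $-1$. In each slot below $4M$, every sector $(b,i,\pm)$ receives $c-2m$ stream flights and two test flights from each of $m$ copies. Each ring sector holds one group at a time, and all groups have left at time $t_1$. The schedule is therefore feasible, and

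$$D\le n_0\le16mMB. \tag{9}$$

For an arbitrary set splitting instance, taking each of the two trajectories with probability $1/2$ gives the same loads in all shared sectors. So the LP always attains (9).

### 5.4. Every schedule of a far instance has large delay

**Lemma 6.** *There is a constant $\theta>0$ such that, for large $c$, every feasible schedule of a far instance has $D>\theta\sqrt m\,M^2B$.*

**Proof.** Suppose that $D\le\theta\sqrt m\,M^2B$. Each set $b$ defines a profile. Its positive tokens are the variable flights of $b$, and its negative tokens are the reference flights of $b$. The slot of a token in round $i$ is the slot in which the flight enters $(b,i,+)$ or $(b,i,-)$. If $y^\pm(t)$ counts the test flights entering $(b,i,\pm)$ in slot $t$, then the signed count of this profile is

$$Y_b(i,t)=y^+(t)-y^-(t).$$

*Step 1: imbalance causes delay.* Fix $b$ and $i$. Let $A_h(t)$ count the stream flights of $b$ that are released by slot $t$ but have not entered layer $h$ by slot $t$. Entering layer $18M$ means landing. Then $A_h(t)\le A_{h+1}(t)$ and $A_h(-1)=0$. For $0\le t<4M$, the number of these stream flights in layer $h$ at time $t+h+1$ is

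$$c-2m-A_h(t)+A_{h+1}(t-1).$$

Let $h$ be the layer of $(b,i,+)$. The capacities of $(b,i,+)$ and $(b,i,-)$ give

$$A_h(t)\ge A_{h+1}(t-1)+y^+(t)-2m,\qquad A_{h+1}(t)\ge A_{h+2}(t-1)+y^-(t)-2m .$$

By monotonicity in $h$,

$$A_{h+1}(t)-A_{h+1}(t-1)\ \ge\ \max\{y^+(t),y^-(t)\}-2m\ =\ \frac{|Y_b(i,t)|+y^+(t)+y^-(t)-4m}{2}.$$

At least $4m(t+1)$ test flights of $b$ are released by slot $t$. Let $A'(t)$ count those that have not entered $(b,i,\pm)$ by slot $t$. Summing the last inequality yields

$$2A_{h+1}(t)+A'(t)\ge\sum_{t'\le t}|Y_b(i,t')| .$$

Now sum over $2M\le t<4M$. The right side is at least $2M\sum_{p<M}|Y_b(i,2p)|$. The left side is at most twice the delay of the stream of $b$, plus the delay of the test flights of $b$. Average over $i$ and sum over $b$. A test flight belongs to at most three sets, so

$$3D\ge2\sum_b\|Y_b\|. \tag{10}$$

*Step 2: test flights rarely land late.* Let $\lambda_j\ge0$ be the amount by which the landing time of test flight $j$ exceeds $t_1$. Let $o(t)$ count the test flights in the ring at time $t$.

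The local flights alone fill the ring. Hence, for $0\le d<Q$, at least $o(t_1)+\dots+o(t_1+d)$ of them have been released but have not departed by time $t_1+d$. Their total delay is therefore at least

$$\sum_{d<Q}(Q-d)\,o(t_1+d).$$

A test flight that has entered the ring by time $t_1$ contributes at least $Q\min(\lambda_j,Q)/2$ to this sum. Any other test flight has a delay of at least $M$ itself. Since $Q^2\ge2M$,

$$\sum_j\min\{Q\lambda_j/2,\ M\}\le D. \tag{11}$$

Call $j$ *lost* if $Q\lambda_j/2\ge M$. By (11), at most $\theta\sqrt m\,MB$ flights are lost, and the remaining $\lambda_j$ sum to at most $2D/Q=O(\theta mMB)$.

Modify the profiles by setting $e_j\equiv0$ for the lost flights. This changes $\sum_b\|Y_b\|$ by at most $6\theta\sqrt m\,M^2B$. Every other token has $e_j\le1+\lambda_j$, and each profile has $16mM$ tokens. Thus all but $O(\theta B)$ of the modified profiles are admissible.

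*Step 3: many pairs are unbalanced.* Call test flight $j$ *irregular in round $i$* if $\lambda_j\ge1$, or if its slot changes between layers $18i$ and $18i+17$. A reference flight with $\lambda_j=0$ never holds. A variable flight with $\lambda_j=0$ holds at most once. By Step 2, there are $O(\theta+1/M)\,mM^2B$ irregular pairs $(j,i)$.

For a round $i$ and a copy $g$ with $p(g)<M$, define an assignment as follows. A variable has value $+1$ exactly when its flight in copy $g$ enters layer $18i$ in slot $2p(g)$. This assignment fails to split at least $\gamma B$ sets.

Let $b$ be one of these sets, and suppose that none of its eight flights in copy $g$ is irregular in round $i$. Then slot $2p(g)$ holds exactly two negative tokens of $g$ and a different number of positive ones. So $(i,g)$ is unbalanced in the modified profile of $b$.

An irregular pair affects at most three sets. For small $\theta$ and large $c$, the modified profiles therefore contain at least $\frac34\gamma mM^2B$ unbalanced pairs in total. It follows that at least $\gamma B/2$ of the profiles have $\gamma mM^2/4$ or more unbalanced pairs, and that at least $\gamma B/4$ of these are admissible. Lemma 5 and (10) now give

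$$3\theta\ge2(\gamma\kappa/4-6\theta),$$

which is false for small $\theta$. □

**Proof of Theorem 2.** For large $c$, the bound (9) is less than half the bound in Lemma 6. By (8), the two differ by $\Omega(c^{-2/3}nT)$. Any far instance gives part 1, because the LP attains (9). Satisfiable instances attain (9) with integer schedules, so Lemma 4 gives part 2. This settles $a=1$.

For general $a$, multiply all release times, all traversal times and the horizon by $a$. The monotone maps $\tau\mapsto a\tau$ and $\tau\mapsto\lfloor\tau/a\rfloor$ carry feasible schedules, integer or fractional, between the two instances. They multiply delays by at most $a$ and $1/a$, respectively. Both optimal delays are thus multiplied by exactly $a$, as is $nT$. □

## 6. Conclusion

The CTM(L) relaxation is not exact, but large capacities control its error. Under (A1)–(A3), with traversal times of bounded ratio, flying whole aircraft within hard capacities costs $\Theta(c^{-2/3}T)$ per flight in the worst case. Rounding the LP attains this order, and no polynomial-time method attains a better one unless P = NP.

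These results are asymptotic. The constants are too large to give a useful numerical guarantee at present sector capacities. The hard instances are specified by the incidences of paths and sectors, and we do not claim that they can be drawn in the plane. The sharp dependence on $\rho$, and the case of time-varying capacities, remain open.

## Appendix A

Here we prove Lemma 5 by a chaining argument. Constants in $O(\cdot)$ are independent of $\beta$ and $K$. Put $\kappa=\beta^{3/2}/512$, and choose the signs independently and uniformly.

*Approximating a profile.* For $0\le k\le\log_2M$, divide the rounds into $2^k$ equal intervals. Given an admissible profile $e$, obtain $e^k$ by freezing every $e_j$ at its initial value on each interval. Let $Y^k$ be the signed count of $e^k$. The last of these profiles is $e$ itself, and $e^{k+1}$ determines $e^k$.

The profile $e^k$ is specified by $16mM2^k$ nonnegative integer increments with sum at most $32mM$. The number of possibilities is at most

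$$\binom{16mM2^k+32mM}{32mM}=\exp\big(O((k+1)M^2/K)\big). \tag{12}$$

There are at most $32mM$ pairs consisting of a token and an interval on which it moves. So $e^k$ differs from $e$, and from $e^{k+1}$, in at most $32mM^22^{-k}$ entries $e_j(i)$.

*Small changes have small effect.* We have

$$\|Y^{k+1}-Y^k\|=\max_{\omega\in\{\pm1\}^{M\times M}}\ \sum_{i,p<M}\omega(i,p)\,(Y^{k+1}-Y^k)(i,2p).$$

For fixed $\omega$ and $e^{k+1}$, the sum is a linear form in the signs $\sigma(i,g)$. It has at most $32mM^22^{-k}$ nonzero coefficients, each of absolute value at most $16$. Apply Hoeffding's inequality, with a union bound over $k$, over the $2^{M^2}$ choices of $\omega$, and over the profiles counted by (12). With probability at least $3/4$, all admissible profiles and all $k$ satisfy

$$\|Y^{k+1}-Y^k\|\le C\sqrt{(k+1)2^{-k}}\ \sqrt m\,M^2 \tag{13}$$

for an absolute constant $C$. Choose $k_0$, depending only on $\beta$, such that

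$$32\cdot2^{-k_0}\le\beta/2,\qquad C\sum_{k\ge k_0}\sqrt{(k+1)2^{-k}}\le\kappa .$$

We take $m$ large enough that $k_0\le\log_2M$.

*The coarse profile has large imbalance.* If $e$ has at least $\beta mM^2$ unbalanced pairs, then $e^{k_0}$ has at least $\beta mM^2/2$. Fix such a profile $e^{k_0}$. Call $(i,p)$ *rich* if $p<M$ and at least $d=\beta m/4$ copies of wave $p$ are unbalanced in round $i$. At least $\beta M^2/4$ pairs are rich.

The value $Y^{k_0}(i,2p)$ depends only on the signs of round $i$ for waves up to $p$. Reveal the signs one pair $(i,p)$ at a time, in increasing order of $p$. At a rich pair, this value contains at least $d$ fresh signs with nonzero integer coefficients.

By the Littlewood–Offord bound of Erdős (1945), such a sum takes any given value with probability at most $d^{-1/2}$. For $d\ge16$ it follows that $|Y^{k_0}(i,2p)|>\sqrt d/8$ with conditional probability at least $1/2$. By comparison with a binomial variable, this happens for at least a quarter of the rich pairs, except with probability $\exp(-\beta M^2/32)$. In that case

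$$\|Y^{k_0}\|\ge\frac{\beta M^2}{16}\cdot\frac{\sqrt{\beta m}}{16}=2\kappa\sqrt m\,M^2. \tag{14}$$

Finally, choose $K$ so large that (12) is at most $\exp(\beta M^2/64)$ for $k=k_0$. For large $m$, inequality (14) then holds for all the relevant profiles with probability at least $3/4$. Some choice of signs thus satisfies both (13) and (14). For this choice the triangle inequality gives $\|Y\|\ge\kappa\sqrt m\,M^2$. □
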